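# Square-root upper and lower bounds for deterministic distributed Nash equilibrium seeking in one-sided Lipschitz games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-point algorithm solves strongly monotone games at a linear rate that involves no Lipschitz constant. The guarantee for its distributed version, due to Bianchi, Belgioioso and Grammatico, loses this property. We ask how much of it a deterministic algorithm can recover if, in each round, every agent inspects its cost at one estimate of the others' actions and then talks to its neighbors. We consider games with $n$ variables on a graph of diameter $D$. The game mapping is $\mu$-strongly monotone, one-sided $\chi\mu$-Lipschitz and $\kappa\mu$-Lipschitz, where $4\le\chi\le\kappa$ and $\kappa=\infty$ is allowed. For $n\ge D^2\chi\lceil\log_2n\rceil^2$, agents that share their feasible sets can reduce a known error bound by a factor $\varepsilon\le1/4$ in
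$$O\Big(\min\Big\{D\kappa\log\tfrac1\varepsilon,\ \ n+\sqrt{Dn\chi}\,\log\tfrac1\varepsilon\Big\}\Big)$$
rounds. We prove a matching lower bound when two agents at distance $D$ each control at least a quarter of the variables. It holds even with exact proximal best responses and messages of unlimited size.

## I. Introduction

In a game played over a network, the cost of an agent may depend on actions that it cannot observe. To reach a Nash equilibrium (NE), the agents must exchange estimates, and the number of communication rounds is the natural measure of efficiency.

For this setting, Bianchi, Belgioioso and Grammatico [1] designed a preconditioned proximal-point algorithm (PPPA) with one exchange per iteration. Their two theorems differ in one notable respect. The rate of the abstract proximal-point iteration [1, Th. 1] depends only on a strong monotonicity constant. The rate of the distributed scheme [1, Th. 2] deteriorates with the square of the Lipschitz constant of the game mapping. We ask whether a better preconditioner, or any other use of proximal best responses, can remove that constant, and at what price.

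*Literature review:* The PPPA was extended to coupling constraints in [2], and to some non-Lipschitz games in [3]. Gradient schemes with linear rates appear in [4], [5]; the faster one [5] has complexity quadratic in a condition number. The dependence becomes linear if an extragradient-type method [6] is run by flooding the network.

Linear dependence is optimal when the dimension may grow with the accuracy [7], [8]. Recent refinements for saddle-point problems separate the players' own curvature from their coupling [9], [10]. However, lower bounds based on quadratic games cannot limit the rate in a fixed dimension $n$, since such a game is identified after $O(n)$ evaluations. Indeed, if the Jacobian of the game mapping is Lipschitz, the quasi-Newton method of Jiang and Mokhtari [11] is globally superlinear. No such smoothness is assumed in [1] or here.

*Contribution:* We keep track of a one-sided Lipschitz constant, which is finite whenever each cost is smooth in the agent's own action, however strong the coupling. With the notation of the abstract:

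- We give a proximal extragradient method with a learned, nonsymmetric preconditioner. Its linear rate does not depend on $\kappa$. It requires the agents to share their feasible sets once (§III–§IV).
- For every deterministic algorithm that inspects each cost at one estimate per round, we construct a single game on which it is slow for infinitely many rounds. The construction needs two agents at distance $D$ with at least $4D$ variables each (§V).
- The bounds match up to absolute constants if $n\ge D^2\chi\lceil\log_2n\rceil^2$ and those two agents have at least $n/4$ variables each. The optimal number of rounds per digit of accuracy is then $\Theta(\min\{D\kappa,\sqrt{Dn\chi}\})$ (§VI). To our knowledge, both bounds in the square-root regime are new, also for centralized saddle-point problems.

Several tools are borrowed. Lemma 2 is an infinitesimal analogue of Kalton's theorem on quasi-isometries [12], and Lemma 6 adapts the logarithmic twist of John [13]. The algorithm combines the steps of [6], [14] with Broyden-type updates [15], in the spirit of [11]. Reusing a matrix to gain a factor $\sqrt n$ is the idea of lazy Hessians [16]. Adversarial rotations and nested quadratic problems go back to [7], and placing the two halves of a chain at distant nodes to [17]. We prove all the lemmas that we use.

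*Basic notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. We write $\operatorname{skew}(A)=(A-A^\top)/2$, $\mathbf e_j$ for the coordinate vectors, $\mathbb B(c,r)$ for a closed ball and $\mathrm N_\Omega$ for the normal cone of $\Omega$. Logarithms are natural unless marked, and $L:=\lceil\log_2n\rceil$. The constants $C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute.

## II. Mathematical background

Each of $N\ge2$ agents chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $n=\sum_in_i$ and $\Omega=\prod_i\Omega_i$. The game mapping is $F(x)=\operatorname{col}((\nabla_{x_i}J_i(x))_i)$.

**Standing Assumption 1.** Every $\Omega_i$ is nonempty, closed and convex. Every $J_i$ is continuous on $\mathbb R^n$, and convex and differentiable in $x_i$. The mapping $F$ is continuous. □

**Standing Assumption 2.** For some $\mu>0$, some finite $\ell\ge4\mu$ and some $\theta\in[\ell,\infty]$, all $x\ne y$ in $\mathbb R^n$ satisfy
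$$\mu\|x-y\|^2\le\langle F(x)-F(y),x-y\rangle\le\ell\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\theta\|x-y\|.\tag{1}$$
We set $\chi=\ell/\mu$ and $\kappa=\theta/\mu$. □

The game has a unique NE $x^*$, characterized by $0\in F(x^*)+\mathrm N_\Omega(x^*)$ [18, Prop. 1.4.2, Th. 2.3.3]. The case $\ell=\theta$ is the setting of [1]. For $\theta=\infty$, the last inequality in (1) is void.

**Remark 1.** If $F$ is monotone and each $\nabla_{x_i}J_i(\cdot,x_{-i})$ is $\beta_i$-Lipschitz, then the one-sided bound in (1) holds with constant $\sum_i\beta_i$. Indeed, after mollification, the symmetric part $M$ of the Jacobian is positive semidefinite, with diagonal blocks at most $\beta_iI$. Hence
$$h^\top Mh\le\Big(\sum_i\sqrt{\beta_i}\|h_i\|\Big)^2\le\Big(\sum_i\beta_i\Big)\|h\|^2.$$
Lipschitz continuity does not follow. The scalar game $J_1=-J_2=\frac12(u^2-v^2)+\frac1{12}uv\log(u^2+v^2)$ satisfies (1) with $\mu=\frac12$ and $\ell=2$, by (11) below, but only for $\theta=\infty$. □

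## III. Distributed Nash equilibrium seeking

**Standing Assumption 3.** The agents communicate over a connected undirected graph of diameter $D$. □

Fix the graph, the dimensions, the constants in (1) and a radius $R>0$. All agents know these data. Let $\Gamma$ be the class of games that satisfy the Standing Assumptions and $\|x^*\|\le R$.

**Definition 1.** In a *single-layer algorithm*, agent $i$ initially knows $\Omega_i$. In each round $k=1,2,\dots$ it:

1. selects an estimate $z\in\mathbb R^{n-n_i}$ and observes the whole function $J_i(\cdot,z)$, called a *slice*;
2. exchanges arbitrary messages with its neighbors, all messages being sent simultaneously;
3. outputs an action $x_i^k\in\Omega_i$.

Each choice is a deterministic function of the agent's history, defined for all histories. We denote by $k^\star(\varepsilon)$ the least $k$ such that some single-layer algorithm achieves $\|x^k-x^*\|\le\varepsilon R$ on all of $\Gamma$. □

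A slice determines the partial gradient, the best response and the proximal best response in any metric. Thus Definition 1 covers the PPPA with any weights, step sizes or inertia. A method that uses several slices or exchanges per iteration is covered by counting several rounds.

**Lemma 1.** If all agents know the points $z^1,\dots,z^q$, then all can learn $F(z^1),\dots,F(z^q)$ in $q+D-1$ rounds, with messages in $\mathbb R^n$. □

*Proof.* In round $t\le q$, agent $j$ computes its block $F_j(z^t)$. In every round $t$, agent $i$ sends the vector with blocks $F_j(z^{t-\operatorname{dist}(i,j)})$, using zero when the index is out of range. For $j\ne i$, it received this block in round $t-1$ from a neighbor closer to $j$. The last block arrives by round $q+D-1$. ∎

The agents can therefore run identical copies of the following method.

---

**Algorithm 1.** Proximal extragradient iteration with a learned preconditioner

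*Initialization:* Fix an integer $m\ge\log_2(n\chi)$ and set $\tau=200\,\ell m$. Share the sets $\Omega_i$, which takes $D$ rounds. Set $x=0$ and $r=R$.

*In each stage:*

1. Set $c=x$, $\rho=2nr$, $\delta=2^{-4m}r$ and
$$P=\operatorname{skew}\big(\rho^{-1}[F(c+\rho\mathbf e_j)-F(c)]_{j=1}^n\big).$$
2. Repeat the following until $\lceil3m\tau/\mu\rceil$ steps have been accepted. Find $y$ such that
$$0\in(\tau I+P)(y-x)+F(x)+\mathrm N_\Omega(y),\tag{2}$$
and set $s=y-x$ and $g=F(y)-F(x)-Ps$.
   - If $\|g\|\le\frac\tau2(\|s\|+\delta)$, *accept*: $x\leftarrow y-g/\tau$.
   - Otherwise, *reject*: $P\leftarrow P+\operatorname{skew}(gs^\top)/\|s\|^2$.
3. Set $r\leftarrow2^{-m}r$.

Agent $i$ always outputs the projection of the $i$-th block of $x$ onto $\Omega_i$.

---

**Remark 2.** Since $P$ is skew-symmetric, (2) is a strongly monotone affine variational inequality. It has a unique solution, which each agent computes locally. A rejected step has $s\neq0$, because $s=0$ implies $g=0$. Unlike the PPPA, Algorithm 1 stores an $n\times n$ matrix at each node. □

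## IV. Convergence analysis

### A. Existence of a preconditioner

The one-sided bounds in (1) do not limit the size of the skew-symmetric part of $F$. They do limit how fast it changes from one scale to the next.

**Lemma 2.** For every ball $\mathbb B(c,\rho)$ there is a skew-symmetric matrix $K$ such that
$$\|F(y)-F(x)-K(y-x)\|\le2\ell(k+L+19)\big(\|y-x\|+2^{-k}\rho\big)$$
for all $x,y\in\mathbb B(c,\rho)$ and all integers $k\ge0$. □

Thus one matrix serves for $m\ge L$ consecutive scales, and leaves a remainder with effective Lipschitz constant $O(\ell m)$. This lemma, like all statements not followed by a proof, is proved in the Appendix.

### B. Convergence of Algorithm 1

**Lemma 3.** Let $P$ be skew-symmetric, $\tau\ge4\mu$ and $\delta\ge0$. An accepted step from $x$ to $x^+$ satisfies
$$\|x^+-x^*\|^2\le(1-\mu/\tau)\|x-x^*\|^2+\delta^2/2.\qquad\square$$

*Proof.* By (2), $\tau(x-x^+)=g-\tau s\in F(y)+\mathrm N_\Omega(y)$. Strong monotonicity gives $\tau\langle x-x^+,y-x^*\rangle\ge\mu\|y-x^*\|^2$. Hence
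$$\begin{aligned}\|x^+-x^*\|^2&=\|x-x^*\|^2-\|s\|^2+\|g\|^2/\tau^2-2\langle x-x^+,y-x^*\rangle\\&\le\|x-x^*\|^2-\tfrac12\|s\|^2-\tfrac{2\mu}\tau\|y-x^*\|^2+\tfrac12\delta^2.\end{aligned}$$
Now use $\frac12\ge\frac{2\mu}\tau$ and $2\|s\|^2+2\|y-x^*\|^2\ge\|x-x^*\|^2$. ∎

Rejected steps move $P$ toward the matrix $K$ of Lemma 2, which limits their number.

**Theorem 1.** On every game in $\Gamma$, including the case $\theta=\infty$, Algorithm 1 satisfies $\|x-x^*\|\le2^{-mj}R$ after $j$ stages. Each stage takes
$$O\big(n+D\chi m^2+DnL^2/m^2\big)$$
rounds. □

**Remark 3.** If $\theta<\infty$, one can instead repeat step 2 with $P=0$, $\tau=4\theta$ and $\delta=0$. This is the method of [6]. Every step is accepted, so Lemmas 1 and 3 give $k^\star(\varepsilon)=O(D\kappa\log\frac1\varepsilon)$ for $\varepsilon\le\frac14$. □

## V. Lower bound: a nested zero-sum game

Let $a$ and $b$ be agents at distance $D$ with $n_a,n_b\ge d$, for an integer $d\ge4D$. Scale the costs so that $\mu=\frac12$. Let $u$ and $v$ be the first $d$ variables of $a$ and $b$, and write $w=(u,v)$.

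A function $S(w)$ defines an unconstrained game as follows. Agent $a$ pays $S$ and agent $b$ pays $-S$. In addition, every agent pays half the squared norm of its variables outside $w$. Define
$$H(\nu,B)=\begin{bmatrix}\nu I&B\\B^\top&-\nu I\end{bmatrix},\qquad Q_B(w)=\tfrac12\langle w,H(1,B)w\rangle.$$
We call a smooth $S$ *admissible* if at each point
$$\|\nabla^2S-H(\nu,B)\|\le\nu/2\quad\text{for some }\nu\in[1,\chi/4]\text{ and some }B\text{ with }\|B\|\le\kappa/8.\tag{3}$$
The Jacobian of $(\nabla_uS,-\nabla_vS)$ then has symmetric part between $\frac\nu2I$ and $\frac{3\nu}2I$, and norm at most $\frac{3\chi}8+\frac\kappa8\le\theta$. So the game satisfies (1).

### A. One quadratic level

Fix an integer $p$ with $1\le p\le d/(4D)$, and a finite $\gamma\in[\frac14,\frac\kappa{16}]$. A *chain* is an orthonormal family $\xi_1,\dots,\xi_{4p}$, where $\xi_1=(\mathbf e_1,0)$, the odd vectors lie in $\mathbb R^d\times\{0\}$ and the even vectors lie in $\{0\}\times\mathbb R^d$. Its matrix $B$ is defined by
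$$\langle u,Bv\rangle=\gamma\sum_{t=1}^{4p-1}(-1)^{t+1}\langle\xi_t,w\rangle\langle\xi_{t+1},w\rangle.\tag{4}$$
Separating odd and even $t$ shows that $\|B\|\le2\gamma$.

**Lemma 4.** The stationary point of $Q_B(w)-\langle\xi_1,w\rangle$ is $\bar w=\sum_tz_t\xi_t$, where the $z_t$ depend only on $p$ and $\gamma$. Moreover $\|\bar w\|\le1$, and
$$\Big(\sum_{t>2p}z_t^2\Big)^{1/2}\ge\tfrac12e^{-4p/\gamma}\|\bar w\|,\qquad\min\{z_{4p-1},z_{4p}\}\ge\zeta:=\frac{e^{-4p/\gamma}}{48\gamma^2\sqrt p}.\qquad\square$$

The agents can be made to discover only one chain vector every $D$ rounds. Given a center $c=(c_u,c_v)$, we identify a query of agent $a$ at $v$ with the vector $(0,v-c_v)$. We identify a query of agent $b$ at $u$ with $(u-c_u,0)$.

**Lemma 5.** Fix a single-layer algorithm, an integer $k_0\ge0$ and a center $c$. Let $(S_B)_{\|B\|\le2\gamma}$ be a family of games such that:

- the first $k_0$ rounds are identical for all $B$;
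- $S_B(\cdot,v)$ depends on $B$ only through $B(v-c_v)$, and $S_B(u,\cdot)$ only through $B^\top(u-c_u)$.

Then there is a chain, with matrix $B$, with the following property. In the run on $S_B$, every $\xi_t$ with $t>2p$ is orthogonal to the queries of $a$ and $b$ in rounds $k_0+1,\dots,k_0+pD$, and to the centered output $w^{k_0+pD}-c$. □

### B. Renewing the coupling

After about $d$ rounds, the agents may have learned $B$. The next lemma replaces it by an unrelated matrix near the equilibrium, without violating (3).

**Lemma 6.** There are an absolute constant $\eta\in(0,\frac12]$ and a number $\omega\in(0,\frac12]$, depending only on $\chi$ and $\gamma$, such that $\log\frac1\omega=O(\log\chi+\gamma/\chi)$ and the following holds. For all $B',B$ of norm at most $2\gamma$, there is an admissible function $\Psi_{B',B}$ with
$$\Psi_{B',B}(w)=\begin{cases}Q_{B'}(w),&\|w\|\ge\frac12,\\Q_B(w)-\eta\omega\langle\xi_1,w\rangle,&\|w\|\le\omega.\end{cases}$$
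Its Hessian has norm at most $\chi+2\gamma$. Its value at $w$ depends on $B$ only through $\langle u,Bv\rangle$. □

A level of the construction holds the agents for $pD$ rounds. Up to logarithmic terms, it concedes $\gamma/\chi$ digits to install the coupling and $p/\gamma$ digits along the chain. The square root comes from balancing these two losses at $\gamma=\sqrt{p\chi}$.

**Theorem 2.** Suppose that two agents at distance $D$ have at least $d\ge4D$ variables each. Fix any single-layer algorithm.

(i) For every integer $p\in[1,\frac d{4D}]$ and every finite $\gamma\in[\frac14,\frac\kappa{16}]$, some quadratic game in $\Gamma$ has $\|x^{pD}-x^*\|\ge\frac12e^{-4p/\gamma}R$.

(ii) There is one game in $\Gamma$ such that, for every positive multiple $k$ of $D\lfloor\frac d{4D}\rfloor$,
$$\|x^k-x^*\|\ge Re^{-Ck/T},\qquad T:=\min\Big\{D\kappa,\ \sqrt{Dd\chi},\ \frac d{\log(d\chi)}\Big\}.\qquad\square$$

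## VI. Discussion on the convergence rate

Combining the two bounds gives our main result.

**Theorem 3.** Let $n\ge D^2\chi L^2$, and suppose that two agents at distance $D$ have at least $n/4$ variables each. Then, for all $\varepsilon\in(0,\frac14]$,
$$k^\star(\varepsilon)=\Theta\Big(\min\Big\{D\kappa\log\tfrac1\varepsilon,\ \ n+\sqrt{Dn\chi}\,\log\tfrac1\varepsilon\Big\}\Big).\tag{5}$$
The upper bound holds for every division of the variables among the agents. □

For comparison, let $\lambda_2$ be the spectral gap of the mixing matrix in [1]. The constant $\rho_\alpha$ in [1, Th. 2] is at most $\alpha\mu/N\le4\lambda_2/(N\kappa^2)$. That guarantee therefore needs at least order $N\kappa^2/\lambda_2$ rounds per digit. By contrast, the exact proximal-point iteration with step $1/\mu$ halves the error at every step.

Under the hypotheses of Theorem 3, the best single-layer rate lies between these two.

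- If $\kappa\le\sqrt{n\chi/D}$, the optimum is $\Theta(D\kappa)$ rounds per digit, at every accuracy, although the dimension is fixed. This includes the class $\chi=\kappa$ of [1].
- If $\kappa\ge\sqrt{n\chi/D}$, the asymptotic optimum is $\Theta(\sqrt{Dn\chi})$ rounds per digit. The Lipschitz constant drops out, and the diameter enters only through its square root.
- The upper bounds use only gradients, while the lower bound allows whole slices. Proximal best responses thus improve the optimal worst-case complexity by at most a constant factor. This does not conflict with their advantage over specific gradient schemes observed in [1].

**Remark 4.** For $N=2$ and $n_1=n_2$, the games of Theorem 2 are saddle-point problems, and one round simulates one centralized gradient query. Hence, for $n\ge\chi L^2$, (5) with $D=1$ is also the deterministic gradient complexity of saddle-point problems satisfying (1). The game in Theorem 2(ii) has a Lipschitz game mapping, but it is not required to have the Lipschitz Jacobian assumed in [11]. □

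**Remark 5.** The lower bound has two limitations besides determinism. First, with $N$ agents of equal dimension it has $n/N$ in place of $n$, and it says nothing for scalar agents. Second, it relies on access through slices. An agent that could process its cost in all $n$ variables at once would solve our zero-sum game alone. □

## VII. Conclusion and outlook

Under a one-sided Lipschitz condition, distributed NE seeking admits a linear rate that is independent of the strength of the coupling. In the regime of Theorem 3, such a rate costs $\Theta(\sqrt{Dn\chi})$ rounds per digit, and no deterministic single-layer scheme does better. We leave open the optimal rate for randomized algorithms, for many low-dimensional agents, for $n<D^2\chi L^2$, and for feasible sets that cannot be shared.

## Appendix

### 1) Proof of Lemma 2

Replacing $F$ by $F(c+\rho\,\cdot)/(\ell\rho)$, we may assume that $c=0$ and $\rho=\ell=1$. We use only that $q(x,y):=\langle F(x)-F(y),x-y\rangle$ lies in $[0,\|x-y\|^2]$.

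*Averages.* Let $X$ be a finitely supported random vector with mean $\bar x$, and let $\sigma^2=\mathbb E\|X-\bar x\|^2$. For a unit vector $u$ and $z=\bar x-\sigma u$, expanding gives
$$\sigma\langle\mathbb EF(X)-F(\bar x),u\rangle=\mathbb Eq(X,z)-\mathbb Eq(X,\bar x)-q(\bar x,z)\le\mathbb E\|X-z\|^2=2\sigma^2.$$
Therefore
$$\|\mathbb EF(X)-F(\bar x)\|\le2\sigma.\tag{6}$$

*Each component is nearly affine.* Fix a unit vector $u$ and let $f=\langle u,F\rangle$. For $x\in\mathbb B(0,2)$, let $\check f(x)$ and $\hat f(x)$ be the infimum and supremum of $\mathbb Ef(X)$ over finitely supported $X$ in $\mathbb B(0,2)$ with mean $x$. Then $\check f$ is convex, $\hat f$ is concave and $\check f\le f\le\hat f$. By (6), $\hat f-4\le f\le\check f+4$.

Separating the epigraph of $\check f+4$ from the hypograph of $\hat f-4$ gives an affine function $\pi$ between them. Thus $h:=f-\pi$ satisfies $|h|\le4$ on $\mathbb B(0,2)$.

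*Small increments.* Let $x,y\in\mathbb B(0,1)$, $s=y-x$ and $\Delta_j=2^{-j}(h(x+2^js)-h(x))$. Applying (6) to the uniform distribution on $\{x,x+2^{j+1}s\}$ gives $|\Delta_j-\Delta_{j+1}|\le2\|s\|$.

Let $j$ be the largest integer in $[0,k]$ with $x+2^js\in\mathbb B(0,2)$. Then $|\Delta_j|\le8\cdot2^{-j}$. If $j<k$, we also have $2^{-j}<2\|s\|$. In both cases,
$$|h(y)-h(x)|\le(2k+16)\|y-x\|+8\cdot2^{-k}.\tag{7}$$

*One matrix for all components.* Let $U$ be uniform on the unit sphere and $A=n\,\mathbb E[F(U)U^\top]$. For a unit vector $v$, the reflection $U'=U-2\langle U,v\rangle v$ has the same law as $U$. Using $\mathbb E[UU^\top]=I/n$ and (7) with $k=L$, we get
$$\langle A^\top u-\nabla\pi,v\rangle=\tfrac n2\,\mathbb E\big[(h(U)-h(U'))\langle U,v\rangle\big]\le2L+20.$$
Hence $\|A^\top u-\nabla\pi\|\le2L+20$. The same reflection gives $\langle v,Av\rangle=\frac n4\mathbb Eq(U,U')\in[0,1]$. So $K=\operatorname{skew}(A)$ satisfies $\|A-K\|\le1$. Together with (7),
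$$|\langle u,F(y)-F(x)-K(y-x)\rangle|\le(2k+2L+37)\|y-x\|+8\cdot2^{-k}.$$
Since $K$ does not depend on $u$, the lemma follows. ∎

### 2) Proof of Theorem 1

Consider a stage that starts with $\|c-x^*\|\le r$, and take $K$ from Lemma 2 for $\mathbb B(c,\rho)$. Since $\chi\ge4$, we have $m\ge L+2\ge3$ and $2^{-5m}\rho\le\delta$. The choice $k=5m$ gives
$$\|F(y)-F(x)-K(y-x)\|\le\tfrac\tau8(\|y-x\|+\delta)\qquad\text{for }x,y\in\mathbb B(c,\rho).\tag{8}$$
The choice $k=0$ shows that each finite-difference column differs from $K\mathbf e_j$ by at most $80\ell L$. Also, $\frac\tau\mu\delta^2=200\chi m2^{-8m}r^2\le4^{-m}r^2$.

We show by induction that, throughout the stage,
$$\|x-x^*\|\le r,\qquad\|P-K\|_{\mathrm F}\le80\ell L\sqrt n.\tag{9}$$
This holds initially, because $\operatorname{skew}$ is an orthogonal projection that fixes $K$.

*The trial point stays in the ball.* By (2) and monotonicity of $\mathrm N_\Omega$,
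$$\langle(\tau I+P)(y-x)+F(x)-F(x^*),y-x^*\rangle\le0.$$
Both $x$ and $x^*$ lie in $\mathbb B(c,2r)$. Skew-symmetry of $P$, (8) and (9) give
$$\|y-x^*\|\le\|x-x^*\|+\tau^{-1}\|F(x)-F(x^*)-P(x-x^*)\|\le\big(\tfrac54+\tfrac25\sqrt n\big)r.$$
Hence $\|y-c\|\le(\frac94+\frac25\sqrt n)r\le\rho$, and (8) applies to $x$ and $y$.

*Accepted steps* preserve (9), by Lemma 3 and $\delta^2\le\frac\mu\tau r^2$.

*Rejected steps.* By (8), $\|g-(K-P)s\|\le\frac\tau8(\|s\|+\delta)<\frac14\|g\|$. Therefore $\langle(K-P)s,g\rangle\ge\frac34\|g\|^2$, and the new matrix $P^+$ satisfies
$$\|K-P^+\|_{\mathrm F}^2\le\Big\|K-P-\frac{gs^\top}{\|s\|^2}\Big\|_{\mathrm F}^2\le\|K-P\|_{\mathrm F}^2-\frac{\|g\|^2}{2\|s\|^2}\le\|K-P\|_{\mathrm F}^2-\frac{\tau^2}8.$$
So (9) is preserved, and there are at most $8(80\ell L)^2n/\tau^2\le2nL^2/m^2$ rejections.

At the end of the stage, Lemma 3 gives
$$\|x-x^*\|^2\le e^{-3m}r^2+\tfrac\tau{2\mu}\delta^2\le4^{-m}r^2.$$
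By Lemma 1, the stage takes at most $n+D+2D(\lceil600\chi m^2\rceil+2nL^2/m^2)$ rounds. ∎

### 3) Proof of Lemma 4

Stationarity means $\bar w+(B\bar v,-B^\top\bar u)=\xi_1$. Hence $\bar w$ lies in the span of the chain, and $\|\bar w\|\ge\frac1{1+2\gamma}\ge\frac1{6\gamma}$. Taking the inner product with $\bar w$ gives $z_1=\|\bar w\|^2$, so $z_1>0$ and $\|\bar w\|\le1$.

With $z_{4p+1}=0$, the equations read $z_1+\gamma z_2=1$ and
$$z_{t-1}=z_t/\gamma+z_{t+1},\qquad2\le t\le4p.$$
All $z_t$ therefore have the sign of $z_{4p}$, so all are positive. The recursion also gives $z_t\ge z_{4p}$ for even $t$, $z_{4p-1}=z_{4p}/\gamma$, and
$$z_{t-1}+z_t\le(1+1/\gamma)(z_t+z_{t+1}).$$
Thus $z_t\le e^{4p/\gamma}z_{4p}$ for all $t$, and
$$\|\bar w\|\le2\sqrt p\,e^{4p/\gamma}z_{4p}.\tag{10}$$
There are $p$ even indices above $2p$, which gives the first claimed inequality. The second follows from (10), $\|\bar w\|\ge\frac1{6\gamma}$ and $\min\{z_{4p-1},z_{4p}\}\ge z_{4p}/(4\gamma)$. ∎

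### 4) Proof of Lemma 5

Divide the $pD$ rounds into $p$ phases of $D$ rounds. An observation made by $a$ in round $k$ cannot affect a query of $b$ before round $k+D$, and conversely. So the observations of one of them during a phase do not affect the queries of the other in that phase.

Let $B_t$ be defined by the terms of (4) that involve only $\xi_1,\dots,\xi_t$, so that $B_1=0$. The hypothesis on slices implies:

(∗) A query orthogonal to $\xi_t$ and $\xi_{t+1}$ returns the same slice under $B_t$ and $B_{t+1}$.

We construct $\xi_1,\dots,\xi_{p+1}$ inductively so that, *in the run on $B_t$, all queries of phases $1,\dots,t-1$ are orthogonal to $\xi_t$.* This is vacuous for $t=1$.

Assume it for some $t\le p$. Choose the unit vector $\xi_{t+1}$ in its prescribed subspace, orthogonal to the earlier chain vectors and to all queries of phases $1,\dots,t$ in the run on $B_t$. By (∗), the runs on $B_t$ and $B_{t+1}$ agree through phase $t-1$.

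In phase $t$, consider the agent whose queries lie in the same subspace as $\xi_{t+1}$. Its queries are automatically orthogonal to $\xi_t$, and the other agent's new observations cannot affect them. By (∗) and induction over the rounds, it makes the same queries in both runs. These are orthogonal to $\xi_{t+1}$ by construction. The queries of the other agent are automatically orthogonal to $\xi_{t+1}$. This completes the induction.

Finally, choose $\xi_{p+2},\dots,\xi_{4p}$ orthogonal to the earlier vectors, to all queries of the $p$ phases in the run on $B_{p+1}$, and to the centered output of that run. By (∗), the run on $B_{4p}$ is the same. Every $t>2p$ satisfies $t\ge p+2$, as required.

Each choice imposes at most $pD+2p<d$ linear conditions in a space of dimension $d$, so all choices are possible. ∎

### 5) Proof of Lemma 6

Let $t=\log(1/\|w\|)$, and let $G(t)$ be a smooth path of symmetric matrices. The Hessian of $\frac12w^\top G(t)w$ is
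$$G+G'w\nabla t^\top+\nabla t\,w^\top G'+\tfrac12(w^\top G'w)\nabla^2t+\tfrac12(w^\top G''w)\nabla t\nabla t^\top.$$
Since $\|\nabla t\|=\|w\|^{-1}$ and $\|\nabla^2t\|=\|w\|^{-2}$,
$$\big\|\nabla^2\big(\tfrac12w^\top G(t)w\big)-G\big\|\le\tfrac52\|G'\|+\tfrac12\|G''\|.\tag{11}$$

Fix a smooth nondecreasing function $\varphi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $C_0\ge1$ bound $|\varphi'|$ and $|\varphi''|$. Set $T_1=96C_0\log\chi$ and $T_2=96C_0(1+\gamma/\chi)$, and define
$$\log\nu(t)=\log\tfrac\chi4\cdot\Big[\varphi\Big(\tfrac{t-1}{T_1}\Big)-\varphi\Big(\tfrac{t-1-T_1-T_2}{T_1}\Big)\Big],\qquad\lambda(t)=\varphi\Big(\tfrac{t-1-T_1}{T_2}\Big),$$
$$G(t)=H\big(\nu(t),\,(1-\lambda(t))B'+\lambda(t)B\big).$$
Moving inward, the curvature $\nu$ rises from $1$ to $\chi/4$, then the coupling changes, and then the curvature returns to $1$.

Where $\nu$ varies, the first two derivatives of $\log\nu$ are at most $\frac1{96}$ in modulus, so $\|G'\|,\|G''\|\le\nu/6$. Where $\lambda$ varies, $\|G'\|,\|G''\|\le4\gamma C_0/T_2\le\chi/24=\nu/6$. By (11), the function $\frac12w^\top G(t)w$ is admissible.

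Let $2\omega=e^{-1-2T_1-T_2}$, so that $G=H(1,B)$ for $\|w\|\le2\omega$. Define
$$\Psi_{B',B}(w)=\tfrac12w^\top G(t)w-\eta\omega\,\varphi(2-\|w\|/\omega)\langle\xi_1,w\rangle.$$
The last term is supported in $\mathbb B(0,2\omega)$, and its Hessian has norm $O(\eta)$, uniformly in $\omega$ and $d$. A small absolute $\eta$ makes this norm at most $\frac12$, so (3) still holds. The remaining claims follow from the formula. ∎

### 6) Proof of Theorem 2

(i) Let $\beta=R/\|\bar w\|$, which does not depend on the chain. Apply Lemma 5 with $k_0=0$, $c=0$ and $S_B=Q_B-\beta\langle\xi_1,\cdot\rangle$. The NE of the resulting game is $\beta\bar w$, of norm $R$. The output is orthogonal to $\xi_t$ for all $t>2p$, so Lemma 4 gives the claim.

(ii) Set $p=\lfloor\frac d{4D}\rfloor$, $\gamma=\min\{\frac\kappa{16},\sqrt{p\chi}\}$, $\sigma=\eta\omega\zeta$ and $r_j=\sigma^jR$. We construct admissible functions $S_j$, centers $c_j$ and matrices $B^{(j)}$ of norm at most $2\gamma$ such that:

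- (a) on $\mathbb B(c_j,r_j)$, we have $S_j(w)=S_j(c_j)+Q_{B^{(j)}}(w-c_j)$;
- (b) in the run on $S_j$, no set $\mathbb R^d\times\{v\}$ or $\{u\}\times\mathbb R^d$ observed during the first $jpD$ rounds meets the interior of that ball;
- (c) in the same run, $\|w^{jpD}-c_j\|\ge r_j$ if $j\ge1$.

Start with $B^{(0)}=0$, $S_0=Q_0$ and $c_0=0$.

*Induction step.* For $\|B\|\le2\gamma$, let $S_B=S_j$ outside $\mathbb B(c_j,r_j)$. Inside this ball, let
$$S_B(w)=S_j(c_j)+r_j^2\,\Psi_{B^{(j)},B}\big((w-c_j)/r_j\big).$$
By (a) and Lemma 6, $S_B$ is admissible and equals $S_j$ outside $\mathbb B(c_j,r_j/2)$. By (b), the first $jpD$ rounds are unchanged. Hence Lemma 5 applies with $k_0=jpD$ and center $c_j$. Let $B^{(j+1)}$ be the resulting matrix, and set
$$S_{j+1}=S_{B^{(j+1)}},\qquad c_{j+1}=c_j+\eta\omega r_j\bar w.$$
Since $\zeta\le\|\bar w\|\le1$ and $\eta\le\frac12$,
$$\mathbb B(c_{j+1},r_{j+1})\subseteq\mathbb B(c_j,\omega r_j).\tag{12}$$
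On the larger ball, $S_{j+1}$ is quadratic with stationary point $c_{j+1}$. This proves (a).

Every point $w$ of a new slice of agent $a$ satisfies $\langle\xi_{4p},w-c_j\rangle=0$, and so does the output. On the other hand, $\langle\xi_{4p},c_{j+1}-c_j\rangle\ge r_{j+1}$ by Lemma 4. The same argument applies to agent $b$ with $\xi_{4p-1}$. Older slices miss the new ball by (12). This proves (b) and (c).

*The limit game.* The difference $S_{j+1}-S_j$ is supported in $\mathbb B(c_j,r_j/2)$, and its Hessian has norm at most $2(\chi+2\gamma)$. Since $\sum_jr_j<\infty$, the functions $S_j$ and their gradients converge uniformly, to a $C^1$ function $S_\infty$ and its gradient. The inequalities (1) pass to the limit.

The point $c_\infty=\lim c_j$ is stationary for $S_\infty$, and (12) gives $\|c_\infty-c_j\|\le r_j/2$. In particular, the limit game belongs to $\Gamma$. Moreover, $S_\infty=S_j$ outside the interior of $\mathbb B(c_j,r_j)$. By (b) and (c), the run on $S_\infty$ satisfies
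$$\|x^{jpD}-x^*\|\ge r_j/2\ge(\sigma/2)^jR\qquad(j\ge1).$$

*The rate.* Since $\gamma^2\le p\chi$, we have $\gamma/\chi\le p/\gamma$. Lemmas 4 and 6 then give $\log(2/\sigma)=O(p/\gamma+\log(d\chi))$. Using $pD\ge d/8$,
$$\frac{\log(2/\sigma)}{pD}=O\Big(\frac1{D\gamma}+\frac{\log(d\chi)}d\Big)=O(1/T).\qquad∎$$

### 7) Proof of Theorem 3

Write $l=\log(1/\varepsilon)$.

*Upper bound.* Take $m=2\lceil\sqrt{n/(D\chi)}\rceil$. The hypothesis gives $\chi\le n$ and $m\ge2\sqrt DL\ge\log_2(n\chi)$. By Theorem 1, each stage takes $O(n)$ rounds, and $\lceil l/(m\log2)\rceil$ stages suffice. The total is $O(n+\sqrt{Dn\chi}\,l)$. Remark 3 gives the other term of the minimum.

*Lower bound.* An algorithm can hold its output, so a guarantee attained in one round is attainable in all later rounds. Let $d=\lceil n/4\rceil$. The hypothesis forces $n\ge4$, hence $L\ge2$, hence $n\ge16D^2$ and $d\ge4D$.

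First, $k^\star\ge D$. With the scaling of §V, consider scalar variables $u,v$ and the two games
$$J_a=\tfrac12u^2+\tfrac12uv\mp\tfrac{\sqrt5}2Ru,\qquad J_b=\tfrac12v^2-\tfrac12uv,$$
with all other variables decoupled as before. Both belong to $\Gamma$, and their equilibria are $\pm(2,1)R/\sqrt5$. Agent $b$ cannot distinguish them in fewer than $D$ rounds, and $1/\sqrt5>\varepsilon$.

Next, let $\gamma=\min\{\kappa/16,n\}$ and $p=\lfloor\min\{\frac d{4D},\frac{\gamma l}9\}\rfloor$. If $p\ge1$, then $\frac12e^{-4p/\gamma}>\varepsilon$, so Theorem 2(i) gives $k^\star>pD$. If $p=0$, then $k^\star\ge D>D\gamma l/9$. In both cases,
$$\min\{n,D\kappa l\}=O(k^\star).\tag{13}$$

Finally, $d/\log(d\chi)\ge n/(8L)\ge\sqrt{Dn\chi}/8$. Apply Theorem 2(ii) at the first multiple of $D\lfloor\frac d{4D}\rfloor$ that is at least $k^\star$. This multiple is at most $k^\star+n$, so
$$\min\{D\kappa,\sqrt{Dn\chi}\}\,l=O(k^\star+n).\tag{14}$$
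If $D\kappa l\le n$, the lower bound in (5) follows from (13). Otherwise, (13) gives $n=O(k^\star)$, and adding this to (14) completes the proof. ∎

## References

[1] M. Bianchi, G. Belgioioso and S. Grammatico, "A fully-distributed proximal-point algorithm for Nash equilibrium seeking with linear convergence rate," *IEEE CDC*, 2020; arXiv:1910.11613.

[2] M. Bianchi, G. Belgioioso and S. Grammatico, "Fast generalized Nash equilibrium seeking under partial-decision information," *Automatica*, 2022; arXiv:2003.09335.

[3] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information: Monotonicity, smoothness and proximal-point algorithms," *IEEE CDC*, 2022.

[4] T. Tatarenko, W. Shi and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," *IEEE Trans. Autom. Control*, 2021; arXiv:1809.07383.

[5] T. Tatarenko and A. Nedić, "Fast distributed Nash equilibrium seeking in monotone games," arXiv:2507.11703.

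[6] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, 2000.

[7] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[8] J. Zhang, M. Hong and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, 2022.

[9] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601.

[10] "Optimal oracle complexity of saddle-point problems with nonlinear coupling," arXiv:2612.50851.

[11] R. Jiang and A. Mokhtari, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," arXiv:2410.02626.

[12] N. J. Kalton, "A remark on quasi-isometries," *Proc. Amer. Math. Soc.*, 2003.

[13] F. John, "Rotation and strain," *Comm. Pure Appl. Math.*, 1961.

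[14] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, 1999.

[15] C. G. Broyden, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, 1965.

[16] N. Doikov, E. M. Chayti and M. Jaggi, "Second-order optimization with lazy Hessians," *ICML*, 2023.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[18] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.
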